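# The Two-Location Dynamic Transshipment Problem: A Quadratic Algorithm with a Conditionally Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two locations face known demands over $T$ periods, buy from a common supplier, and may ship stock to each other. Cost parameters are constant over time, and there are no capacities or backorders. Herer and Tzur solved this problem in $O(T^4)$ time. We solve it in $O(T^2)$ time, including fixed transshipment costs and a joint replenishment cost lying between the larger individual setup cost and the sum of the two. We then prove that, unless the Strong Exponential Time Hypothesis fails, no exact algorithm runs in $O(T^{2-\varepsilon})$ time for any $\varepsilon>0$. This lower bound needs neither fixed transshipment costs nor joint replenishment savings. With time-varying costs the algorithm takes $O(T^2\log\log T)$ time, provided that in one of the two directions it never pays to postpone a transshipment.

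## 1. INTRODUCTION

A firm that stocks an item at two sites need not supply them separately. One site can order for both and save a setup, and stock can wait wherever storage is cheaper. These savings are available even when demand is known in advance, but obtaining them requires a single plan for both sites.

Herer and Tzur [7] formulated this planning task as the dynamic transshipment problem. Each location has its own demands and holding cost. Replenishments and transshipments carry fixed and per unit costs, and all demand must be met on time at least total cost. Their main result is an $O(T^4)$ algorithm for two locations, $T$ periods, and cost parameters that are constant over time.

This paper addresses how fast that model can be solved. We give an $O(T^2)$ algorithm, which also covers fixed transshipment costs and a joint replenishment cost satisfying the natural condition (1) below. The saving comes from extending a plan by one lot at one location at a time, which requires only two time indices.

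Since the corresponding single-location problem is solvable in linear time, one might hope for a further large improvement. We show that an exact $O(T^{2-\varepsilon})$ algorithm would refute the Strong Exponential Time Hypothesis (SETH), even in the basic model without fixed transshipment costs or joint replenishment savings. The instances in the proof have only a handful of cost parameters, so the satisfiability problem is carried by the demands.

Section 2 discusses related work and Section 3 states the model. Section 4 reformulates it as a shortest path problem, which Section 5 solves. Section 6 proves the lower bound. Section 7 treats time-varying costs and zero demands, and Section 8 concludes.

## 2. LITERATURE REVIEW

Dynamic lot sizing at one location goes back to Wagner and Whitin [15]. Aggarwal and Park [1], Federgruen and Tzur [5], and Wagelmans, van Hoesel, and Kolen [14] solved it in $O(T\log T)$ time, and in linear time when unit costs are constant. We use the lower envelope technique from this literature; see also van Hoesel, Wagelmans, and Moerman [13].

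The closest work is that of Herer and Tzur [7], who decompose an optimal plan into blocks described by four time indices. We know of no later improvement of their bound. When the number of locations is part of the input the problem is NP-hard (Herer and Tzur [8]; see also Cunha, Kramer, and Melo [4]).

If only one location buys from the supplier and stock moves in one direction, the system has two echelons in series. For time-varying costs, Melo and Wolsey [10] solved the case without upstream demand in $O(T^2\log T)$ time. Their combination of a two-index recursion with fast single-item techniques is the nearest precedent for our algorithm. With demand at both echelons, Zhang, Küçükyavuz, and Yaman [18] gave an $O(T^4)$ algorithm. Zhao and Zhang [19] improved it, to our knowledge to roughly cubic time.

SETH originates with Impagliazzo and Paturi [9]. Our lower bound borrows three ideas. Splitting the variables of a formula into halves follows Williams [16]. Nesting heavily weighted copies of a network, so that an optimal path follows the digits of a parameter, comes from the parametric shortest path constructions of Carstensen [3], Mulmuley and Shah [11], and Gajjar and Radhakrishnan [6]. Cancelling the unknown content of a counter by repeating a computation is in the spirit of Ben-Or and Cleve [2]. We prove the versions that we need.

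## 3. NOTATION AND PRELIMINARIES

For locations $i,j\in\{1,2\}$, $i\ne j$, and periods $t=1,\dots,T$, the data are:

- $d_{it}$: demand at location $i$ in period $t$;
- $h_i$: holding cost per unit and period, with the locations numbered so that $h_1\le h_2$;
- $c_i$: unit replenishment cost;
- $K_i$: fixed cost of a period in which only location $i$ is replenished;
- $K_{12}$: fixed cost of a period in which both are replenished;
- $A_{ij}$, $\hat c_{ij}$: fixed and unit costs of a transshipment from $i$ to $j$.

All costs are nonnegative. Initial and final inventories are zero, and there are no lead times, capacities, or backorders. As in [7], demands are positive; Section 7.2 removes this restriction. We assume

$$\max(K_1,K_2)\le K_{12}\le K_1+K_2. \tag{1}$$

This loses no generality if the planner may place two separate orders in a period, or use the joint order for one location. The *basic model* has $A_{12}=A_{21}=0$ and $K_{12}=K_1+K_2$. In upper bounds, an arithmetic operation or comparison takes unit time.

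A plan is a flow from a supplier node to the nodes $(i,t)$ along replenishment, inventory, and transshipment arcs. Part (i) of the next property is classical (Zangwill [17]), and part (ii) is also observed in [7].

**PROPERTY 1:** Some optimal plan satisfies both of the following.

(i) The arcs with positive flow contain no undirected cycle. In particular, at most one of them enters each node, and no period has transshipments in both directions.

(ii) Location 2 transships only in periods in which it is replenished.

**PROOF:** For each set $O$ of arcs, consider the flows that vanish outside $O$, and charge them the fixed costs of $O$ whether or not its arcs are used. Over all $O$ and all such flows, minimize first this charge and then the total inventory at location 2. For fixed $O$ both objectives are affine and nonnegative, so the minimum is attained at a vertex of one of the flow polyhedra. By (1), the charge is at least the true cost, with equality when $O$ is the support. Hence this vertex is an optimal plan with the least inventory at location 2.

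The support of a vertex has no undirected cycle. All flow starts at the supplier, so two positive arcs entering one node would create such a cycle. This proves (i).

Suppose that location 2 transships $y>0$ units in period $t$ without being replenished. By (i), they come from its inventory. Shipping them in period $t-1$ instead adds no fixed cost, changes the holding cost by $(h_1-h_2)y\le0$, and lowers the inventory at location 2. This is a contradiction. ∎

## 4. SOLUTION FRAMEWORK

A location has a *receipt* in a period if it obtains stock from the supplier or from the other location. In a plan satisfying Property 1, all stock at a location belongs to its latest receipt. Stock received at location 1 was bought in the same period at some location $a$, its *origin*. Its unit cost on arrival is therefore

$$\pi_1=c_1\qquad\text{or}\qquad \pi_2=c_2+\hat c_{21}.$$

If stock arrives at location $i$ in period $u$ at unit cost $p$, the variable cost of meeting that location's own demand in periods $u,\dots,v-1$ is

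$$C_i(u,v;p)=\sum_{t=u}^{v-1}\bigl(p+h_i(t-u)\bigr)d_{it}.$$

We charge a lot at location 2 when it arrives, and a lot at location 1 when it ends. There is then no need to remember when, or at what price, location 2 obtained its current stock.

**DEFINITION 1:** The *lot network* has nodes $[t]$ for $1\le t\le T+1$, and nodes $(a,s,v)$ for $a\in\{1,2\}$ and $1\le s<v\le T+1$. Its arcs are of four kinds.

1. An *opening arc* $[s]\to(a,s,v)$ has length $o_a(s,v)$, where
$$o_1(s,v)=\min\{K_{12}+C_2(s,v;c_2),\;K_1+A_{12}+C_2(s,v;c_1+\hat c_{12})\},$$
$$o_2(s,v)=K_2+A_{21}+C_2(s,v;c_2).$$
2. A *location 2 arc* $(a,s,u)\to(a,s,v)$, with $s<u<v$, has length
$$\min\{K_2+C_2(u,v;c_2),\;A_{12}+C_2(u,v;\pi_a+h_1(u-s)+\hat c_{12})\}.$$
3. A *location 1 arc* $(a,r,v)\to(1,s,v)$, with $r<s<v$, has length $K_1+C_1(r,s;\pi_a)$.
4. A *closing arc* $(a,s,v)\to[v]$ has length $C_1(s,v;\pi_a)$.

Node $[t]$ means that both locations enter period $t$ empty. Node $(a,s,v)$ means that the current lot at location 1 arrived in period $s$ with origin $a$, and that demand at location 2 is covered through period $v-1$.

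**THEOREM 1:** The optimal cost equals the length of a shortest path from $[1]$ to $[T+1]$, and every shortest path yields an optimal plan.

**PROOF:** Take an optimal plan satisfying Property 1, and scan the periods with a receipt in increasing order. We build a path which, after period $t$ is scanned, ends at $(a,s,v)$. Here $s\le t$ is the latest receipt at location 1, $a$ is its origin, and $v>t$ is the next receipt at location 2, or $T+1$ if there is none.

*Case 1. Both locations have a receipt.* This includes $t=1$, where the path starts at $[1]$. If $t>1$, the last index of the current node is $t$, and we take the closing arc to $[t]$. By Property 1(i), either both locations are replenished, or one is replenished and supplies the other. These are the three alternatives on the opening arcs, and we take the appropriate arc.

*Case 2. Only location 2 has a receipt.* The current node is $(a,s,t)$. The stock comes from the supplier or from the lot that location 1 received in period $s$. These are the two alternatives on a location 2 arc.

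*Case 3. Only location 1 has a receipt.* The last index of the current node exceeds $t$. By Property 1(ii) the receipt is a replenishment, and we take a location 1 arc.

A final closing arc reaches $[T+1]$. The chosen alternatives count each fixed cost of the plan once, and each demand once at the unit cost of its route. So the path is no longer than the optimal cost.

Conversely, take any path from $[1]$ to $[T+1]$, with a minimizing alternative on each arc. For each $i$, the intervals in its $C_i$ terms partition $\{1,\dots,T\}$. Each term specifies a route from the supplier for each of its demands, and charges that route's unit cost. Every replenishment and transshipment on these routes is paid for along the path. Send each demand along its route. The resulting plan is feasible, and by (1) its cost does not exceed the length of the path. ∎

**EXAMPLE 1:** Example 2 of [7] is a basic model with $K_1=K_2=100$, $h_1=1$, $h_2=4.5$, $c_1=c_2=0$, and $\hat c_{12}=\hat c_{21}=2$. The demands are $(100,2,2)$ and $(2,100,1)$. Its optimal plan is the path
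$$[1]\to(1,1,2)\to(1,1,3)\to(1,1,4)\to[4],$$
of length $104+100+4+6=214$. The separate replenishment of location 2 in period 2, called a hole in [7], is the second arc.

## 5. THE SOLUTION IN QUADRATIC TIME

The lot network has $O(T^2)$ nodes but $\Theta(T^3)$ arcs. We first write its shortest path recursion and then evaluate it without listing the arcs.

### 5.1. The Recursion

Let $F_a(s,v)$ be the distance from $[1]$ to $(a,s,v)$. Set $G(1,1)=0$, and for the other pairs $s\le v$ let

$$G(s,v)=\min_{a\in\{1,2\}}\ \min_{r<s}\{F_a(r,v)+C_1(r,s;\pi_a)\}, \tag{2}$$

where an empty minimum is $+\infty$. Then $G(v,v)$ is the distance to $[v]$. By Definition 1, $F_a(s,v)$ is the least of

$$G(s,s)+o_a(s,v), \tag{3}$$

$$\min_{s<u<v}\{F_a(s,u)+K_2+C_2(u,v;c_2)\}, \tag{4}$$

$$\min_{s<u<v}\{F_a(s,u)+A_{12}+C_2(u,v;\pi_a+h_1(u-s)+\hat c_{12})\}, \tag{5}$$

$$K_1+G(s,v)\qquad(\text{only if }a=1). \tag{6}$$

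**Algorithm**

STEP 1: Set $G(1,1)=0$.

STEP 2: For $v=2,\dots,T+1$, do the following. For $s=1,\dots,v-1$, compute $G(s,v)$ by (2), and then $F_1(s,v)$ and $F_2(s,v)$ by (3)–(6). Then compute $G(v,v)$ by (2).

STEP 3: Return $G(T+1,T+1)$, and trace the minimizers back to obtain a plan.

### 5.2. Evaluating the Recursion Efficiently

We use a standard fact about lower envelopes (see, e.g., [13]).

**PROPERTY 2:** Suppose that lines are inserted in order of nonincreasing slope, and that between insertions their minimum is requested at nondecreasing arguments. Then each operation takes $O(1)$ amortized time.

**PROOF:** Keep the lower envelope of the lines not yet discarded as a list ordered by decreasing slope. A new line is dropped if the last line is parallel to it and no higher. Otherwise it is appended, after the lines that it makes redundant are removed from the end. A query discards the first line as long as the second is no higher at the query point, and then returns the first line. Each line is removed at most once. ∎

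**THEOREM 2:** The two-location dynamic transshipment problem of Section 3, including fixed transshipment and joint replenishment costs, can be solved in $O(T^2)$ time.

**PROOF:** Precompute $D_i(v)=\sum_{t<v}d_{it}$ and $\bar D_i(v)=\sum_{t<v}t\,d_{it}$. Then

$$C_i(u,v;p)=(p-h_iu)\bigl(D_i(v)-D_i(u)\bigr)+h_i\bigl(\bar D_i(v)-\bar D_i(u)\bigr). \tag{7}$$

Thus (3) takes constant time, as does (6) once (2) is known.

Fix $a$ and $s$. Apart from the common term $h_2\bar D_2(v)$, candidate $u$ in (4) or (5) is a line evaluated at $D_2(v)$. The slopes are, respectively,

$$c_2-h_2u\qquad\text{and}\qquad \pi_a-h_1s+\hat c_{12}-(h_2-h_1)u.$$

Both are nonincreasing in $u$. Each line is known once $F_a(s,u)$ has been computed, and the arguments $D_2(v)$ are nondecreasing.

Now fix $a$ and $v$. Apart from $h_1\bar D_1(s)$, candidate $r$ in (2) is a line of slope $\pi_a-h_1r$ evaluated at $D_1(s)$. It is known once $F_a(r,v)$ has been computed. Again the slopes are nonincreasing and the arguments nondecreasing.

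Property 2 therefore applies to all these families of lines. There are $O(T)$ families, with $O(T)$ operations each. ∎

## 6. A CONDITIONAL LOWER BOUND

In Max-$k$-SAT we are given a set of distinct clauses over $\eta$ variables, each with at most $k$ literals, and a positive integer $\theta$. The question is whether some assignment falsifies fewer than $\theta$ clauses. The case $\theta=1$ is $k$-SAT. SETH states that there is no $\delta>0$ such that $k$-SAT is solvable in $O(2^{(1-\delta)\eta})$ time for every $k$.

**THEOREM 3:** Let $0<\varepsilon\le1$. Consider the basic model with positive demands, $c_1=c_2=0$, $\hat c_{12}=\hat c_{21}$, and integer data of at most $\ell$ bits. If its optimal cost can be computed in time $T^{2-\varepsilon}\ell^{O(1)}$, then for every fixed $k$, Max-$k$-SAT can be solved in $O(2^{(1-\varepsilon/4)\eta})$ time. In particular, SETH fails. For fixed $k$ and $\varepsilon$, only instances with $\ell=O(\log T)$ are needed.

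In the instances we construct, location 1 is replenished exactly twice. The date of its second replenishment encodes an assignment $\lambda$ to half of the variables and sets the price of all later transshipments. Location 2 then passes through one stretch of periods for each assignment $b$ to the other half. Its cost in that stretch reveals whether $(\lambda,b)$ falsifies fewer than $\theta$ clauses.

The difficulty is that $\lambda$ enters the prices only linearly. Section 6.1 shows how an optimization can nevertheless read its digits. Section 6.2 converts this optimization into a packing problem, and Section 6.3 realizes the packing problem by demands.

### 6.1. Reading the Digits of a Parameter

Fix an integer $m\ge k$ and a power of two $B\ge2$. Put

$$N=B^m,\qquad n=m^k5^mB^k,\qquad W=7Nn^2.$$

Throughout, $\lambda\in\{0,\dots,N-1\}$, and $\lambda=\sum_{i=1}^m\lambda_iB^{m-i}$ is its base $B$ expansion.

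**DEFINITION 2:** A *program* is a list of at most $n$ steps acting on an integer counter. In each step a bit $z$ is chosen, the counter moves from $x$ to $x+z$, and a reward $\alpha+\beta\lambda$ is collected. The integers $\alpha,\beta$ may depend on the step, on $x$, and on $z$. A *run* is a choice of all the bits. We allow any starting value $x\ge0$ such that $x$ plus the number of steps is at most $n$.

A program is an *adder* for a function $f$ if, for every $\lambda$, its maximum reward is the same for all starting values, and every maximizing run increases the counter by exactly $f(\lambda)$.

To *compose* a program, we concatenate adders and *free steps* of reward zero, multiply the rewards of the adders by $W$, and then add *extra rewards* to individual steps. A run is *faithful* if its part in each adder maximizes that adder's original reward, given the counter value on entry. Every choice of the free bits extends to a faithful run.

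**OBSERVATION 1:** Suppose that the total extra reward of every run is at most $3Nn^2$ in absolute value. Then the maximizing runs are exactly the faithful runs of greatest extra reward.

Indeed, all faithful runs collect the same amount from the adders. By integrality, any other run collects at least $W>6Nn^2$ less from them.

**LEMMA 1:** Let $n_i=5^{i-1}(B-1)$ and $f_i=(n_i-B+1)/2$. For $i=1,\dots,m$ there are adders $P_i^+$ for $f_i+\lambda_i$ and $P_i^-$ for $f_i+B-1-\lambda_i$. Each has $n_i$ steps and coefficients of absolute value at most $(2W)^i$.

**PROOF:** We use induction on $i$. A *sweep* is the sequence $P_1^+P_1^-\cdots P_{i-1}^+P_{i-1}^-$, which is empty for $i=1$. In a faithful run the pair $P_j^+P_j^-$ adds $n_j$ to the counter. Hence a sweep adds $\sum_{j<i}n_j=f_i/2$.

Compose a sweep, $B-1$ free steps with bits $z_1,\dots,z_{B-1}$, and a second sweep. This has $4\sum_{j<i}n_j+B-1=n_i$ steps. If $P_j^+$ in the first sweep is entered with counter $x$ and left with counter $x'$, put $\Delta_j=(x'-f_j)^2-x^2$. Define $\Delta_j'$ in the same way for the second sweep. The extra reward of $P_i^\pm$ is

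$$\pm\Bigl[\sum_{j<i}B^{m-j}(\Delta_j-\Delta_j')+\sum_{r=1}^{B-1}z_r\bigl(2(\lambda-rB^{m-i})+1\bigr)\Bigr]. \tag{8}$$

The squares can be collected on the first and last steps of the adders concerned, so (8) is a sum of step rewards. Its absolute value is at most $2Nn^2+2Nn\le3Nn^2$, and Observation 1 applies.

In a faithful run, $\Delta_j=2x\lambda_j+\lambda_j^2$. The second sweep enters $P_j^+$ with a counter larger by $f_i/2+\sum_r z_r$. Hence

$$\Delta_j'-\Delta_j=\lambda_j\Bigl(f_i+2\sum_r z_r\Bigr).$$

With $\bar\lambda=\sum_{j<i}\lambda_jB^{m-j}$, expression (8) becomes

$$\pm\Bigl[\sum_{r=1}^{B-1}z_r\bigl(2(\lambda-\bar\lambda-rB^{m-i})+1\bigr)-f_i\bar\lambda\Bigr].$$

This does not depend on the starting value. Inside the brackets, the coefficient of $z_r$ is positive for $r\le\lambda_i$ and negative otherwise. So a maximizing run sets exactly $\lambda_i$ free bits to one in $P_i^+$, and exactly $B-1-\lambda_i$ in $P_i^-$. The two sweeps add $f_i$.

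The extra coefficients of a step are at most $W$ in absolute value, which gives the stated bound by induction. ∎

Now take a Max-$k$-SAT instance with $2\log_2N$ variables, at most $N$ clauses, and $\theta\le N$. Identify assignments to the two halves of the variables with numbers $\lambda,b\in\{0,\dots,N-1\}$. Each digit of $\lambda$ then represents $\log_2B$ variables. Let $\operatorname{fal}(\lambda,b)$ be the number of falsified clauses.

**LEMMA 2:** For each $b$ there is a program $\Gamma_b$ with $n$ steps whose maximum reward from counter 0 is

$$g(\lambda)+\max\{0,\theta-\operatorname{fal}(\lambda,b)\}.$$

The function $g$ does not depend on $b$, and each of its values can be computed with $O(n^2)$ operations. All coefficients are at most $(2W)^{m+1}$ in absolute value.

**PROOF:** Assign each clause to a $k$-element set of digit positions that covers its variables in the first half. Begin with one free step, with bit $z$ and extra reward $-\theta z$. Then, for each $k$-element set $J=\{j_0,\dots,j_{k-1}\}\subseteq\{1,\dots,m\}$, append two parts:

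- a *loading part*, consisting of $2B^r$ copies of $P_{j_r}^+$ for each $r=0,\dots,k-1$;
- an *unloading part*, consisting of the same numbers of copies of $P_{j_r}^-$.

The number of steps is at most $1+4\binom mk5^{m-1}(B^k-1)\le n$. Pad the end with free steps.

In a faithful run, a loading part and its unloading part together add a constant. So at the end of the loading part for $J$, the counter is

$$x_J+z+2\sum_{r=0}^{k-1}B^r\lambda_{j_r},$$

where the known constant $x_J$ does not depend on $\lambda$, $b$, or $z$.

Give the last step of this loading part the following extra reward. If the new counter value is $x_J+2y$ with $y\in\{0,\dots,B^k-1\}$, read $\lambda_{j_0},\dots,\lambda_{j_{k-1}}$ from the digits of $y$. The extra reward is minus the number of clauses assigned to $J$ that are falsified by these digits and $b$. For any other counter value it is zero.

The total extra reward of any run is at most $2N$ in absolute value. In a faithful run it equals $-\theta$ if $z=1$, and $-\operatorname{fal}(\lambda,b)$ if $z=0$. Observation 1 gives the claimed formula, where $g(\lambda)+\theta$ is the maximum reward with the extra rewards of this proof removed. That maximum is found by dynamic programming over steps and counter values. The coefficient bound follows from Lemma 1. ∎

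### 6.2. A Parametric Packing Problem

**DEFINITION 3:** An instance of *parametric packing* consists of positive integers $N,w,Q$, a set $\mathcal A\subseteq\{0,\dots,Q-1\}$, weights $\omega_q(\lambda)=\alpha_q+\beta_q\lambda$ with integer coefficients for $q\in\mathcal A$, and integers $\psi(0),\dots,\psi(N-1)$.

A *packing* is a subset of $\mathcal A$ whose elements differ pairwise by at least $w$. Let $\rho$ be the largest size of a packing, and let $\Phi(\lambda)$ be the largest weight of a packing of size $\rho$. The task is to compute

$$\mathrm{OPT}=\max_{0\le\lambda<N}\{\psi(\lambda)+\Phi(\lambda)\}.$$

**LEMMA 3:** From the programs $\Gamma_b$ one can construct, with $O(Nn^2)$ operations, an instance with $w=n+1$ and $Q=Nw^2$ in which $\mathrm{OPT}>0$ exactly when some assignment falsifies fewer than $\theta$ clauses.

**PROOF:** Fix $b$. Draw a run of $\Gamma_b$ in the grid $\{0,\dots,n\}^2$, starting at $(0,0)$ and moving right for bit 0 and up for bit 1. An edge leaving $(j,x)$ gets the corresponding reward of step $j+x+1$ at counter $x$ if $j+x<n$, and reward zero otherwise. The maximum reward of $\Gamma_b$ is then the maximum reward of a monotone path from $(0,0)$ to $(n,n)$.

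Such a path is determined by the heights $0\le x_1\le\dots\le x_n\le n$ of its horizontal edges. Let $r_j(x)$ be the reward of the edge from $(j-1,x)$ to $(j,x)$. Let $U_j(x)$ be the total reward of the vertical edges from $(j,0)$ to $(j,x)$. Since $U_n\equiv0$, the reward of the path is

$$\sum_{j=1}^n\bigl[r_j(x_j)+U_{j-1}(x_j)-U_j(x_j)\bigr].$$

For each $b$, each $1\le j\le n$, and each $0\le x\le n$, put the element $bw^2+(j-1)w+x$ into $\mathcal A$ with weight $r_j(x)+U_{j-1}(x)-U_j(x)$.

A packing has at most one element for each pair $(b,j)$, and elements with different $b$ are more than $w$ apart. A choice of one element for every $(b,j)$ is a packing exactly when $x_1\le\dots\le x_n$ for each $b$. Therefore $\rho=Nn$ and

$$\Phi(\lambda)=Ng(\lambda)+\sum_b\max\{0,\theta-\operatorname{fal}(\lambda,b)\}.$$

Take $\psi=-Ng$. ∎

### 6.3. Realizing the Packing Problem by Demands

**LEMMA 4:** Consider a parametric packing instance, and let the integer $V\ge1$ bound all $|\alpha_q|$, $|\beta_q|$, $|\omega_q(\lambda)|$, and $|\psi(\lambda)|$. Put $T=2(N+Q+w-1)$. With $O(Tw)$ operations one can construct a $T$-period instance of the kind described in Theorem 3, with data of magnitude $(TV)^{O(1)}$, from whose optimal cost OPT is recovered by rounding.

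**PROOF:** Note that $T\ge4$ is even and that $N,Q,w\le T/2$. Set $\alpha_q=\beta_q=0$ for $q\notin\mathcal A$, and put

$$H=T^9,\qquad M=H^2V,\qquad \gamma=MT^4,\qquad c=H\bigl(2w-\tfrac12\bigr).$$

We use the basic model with

$$c_1=c_2=0,\quad h_1=1,\quad h_2=H+1,\quad \hat c_{12}=\hat c_{21}=c,\quad K_2=HM\bigl(3w^2+\tfrac w2\bigr).$$

The value of $K_1$ is chosen in Part 4. We allow zero demands until Part 5.

Once the sets $S_1,S_2$ of replenishment periods are fixed, each demand takes a cheapest route. Suppose that $1\in S_1$, which Part 4 will enforce. Let $s(t)$ and $u(t)$ be the last elements of $S_1$ and $S_2$ not after $t$. Since $c>T$ and $h_2>h_1$, the cheapest unit costs at the two locations in period $t$ are

$$t-s(t)\qquad\text{and}\qquad\min\{c+t-s(t),\;(H+1)(t-u(t))\}. \tag{9}$$

The last term is omitted if $u(t)$ does not exist. By the *cost of location* $i$ we mean $K_i|S_i|$ plus the cost of its demands at these prices.

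*Part 1. The demands at location 2.* There is no demand at location 2 in periods $1,\dots,2N$. For $r=0,\dots,Q+w-2$, let $\tau_r=2N+1+2r$ and

$$d_{2,\tau_r}=2M+\mu_r+\nu_r,\qquad d_{2,\tau_r+1}=M-\nu_r.$$

Write $e_j=2w-\frac12-2j$, so that $\sum_{j=0}^{w-1}e_j=w^2+w/2$. The integers $\mu_r,\nu_r$ are chosen so that, for $q=0,\dots,Q-1$,

$$\sum_{j=0}^{w-1}\mu_{q+j}=-H\beta_q, \tag{10}$$

$$\sum_{j=0}^{w-1}\nu_{q+j}=\alpha_q+\frac{\gamma}{H}\mathbf 1_{q\in\mathcal A}-(N+2q)\Bigl(\frac{3wM}{H}-\beta_q\Bigr)-\sum_{j=0}^{w-1}e_j\mu_{q+j}. \tag{11}$$

Any system $\sum_{j<w}\xi_{q+j}=y_q$ is solved by setting $\xi_0=\dots=\xi_{w-2}=0$, $\xi_{w-1}=y_0$, and

$$\xi_{q+w-1}=\xi_{q-1}+y_q-y_{q-1}\qquad(q\ge1).$$

This solution satisfies $|\xi_r|\le T\max_q|y_q|$.

Applied to (10), it gives multiples $\mu_r$ of the even number $H$, with $|\mu_r|\le THV$. The right side of (11) is then an integer of absolute value at most

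$$HV(1+T^4+2T^2+T^3)\le2T^4HV.$$

So $|\nu_r|\le2T^5HV$. Each demand thus differs from its *nominal* value, $2M$ or $M$, by at most $3T^5M/H\le M/2$.

*Part 2. The gain from one replenishment at location 2.* Let $S_1=\{1,s\}$ with $s=N+1+\lambda$. Any replenishments of location 2 in periods up to $2N$ can be replaced by one in period $2N+1$ at no extra cost, so we consider only later ones.

For $2N<u\le t$, serving period $t$ from a replenishment in period $u$, rather than by transshipment, saves

$$\sigma(u,t)=H\bigl(2w-\tfrac12-(t-u)\bigr)+(u-s)$$

per unit. Since $0<u-s<T$, this is at least $H/2$ if $t-u<2w$, and negative otherwise. Define

$$\operatorname{gain}(u)=\sum_{t=u}^{\min(u+2w-1,\,T)}\sigma(u,t)\,d_{2t}-K_2.$$

For $q<Q$, grouping the periods in pairs and using (10) and (11) gives

$$\begin{aligned}\operatorname{gain}(\tau_q)&=\sum_{j=0}^{w-1}\bigl[(He_j+N+2q-\lambda)(3M+\mu_{q+j})-H(M-\nu_{q+j})\bigr]-K_2\\&=\gamma\,\mathbf 1_{q\in\mathcal A}+H\omega_q(\lambda)-3wM\lambda.\end{aligned} \tag{12}$$

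Every other $u$ has negative gain. To see this, drop the term $u-s$ from $\sigma$ and use nominal demands. Each summand changes by at most $3T^6M+3TM$, so the gain changes by at most $4T^7M<HM/2$. There are two cases.

- If $u=\tau_r+1$, the modified gain is at most $HM\sum_j(3e_j-2)-K_2=-HMw$.
- If $u=\tau_r$ with $r\ge Q$, a full window of $2w$ periods would give modified gain zero. The horizon cuts off at least its last term, which is $HM/2$.

Finally, $|H\omega_q(\lambda)-3wM\lambda|\le MT^2$. Hence every gain is at most $2MT^4<HM/4$.

*Part 3. The least cost of location 2.* Keep $S_1$ as in Part 2, and let $S_2=\{u_1<u_2<\cdots\}$. By (9), the saving relative to $S_2=\emptyset$ is the sum of the gains, except that $u_i$ loses its terms with $t\ge u_{i+1}$.

If $u_{i+1}-u_i<2w$, this loss is at least $(H/2)(M/2)$, so the net contribution of $u_i$ is negative. Delete all such $u_i$. The remaining periods are at least $2w$ apart and keep their full gains. Next delete those with nonpositive gain. By Part 2, what is left is $\{\tau_q:q\in S\}$ for a packing $S$, and the saving has not decreased.

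By (12), the saving of any packing $S$ differs from $\gamma|S|$ by at most $MT^3/2<\gamma/2$. So a best packing has size $\rho$. The least cost of location 2 is therefore

$$L(\lambda)-H\Phi(\lambda),\qquad\text{where}\quad L(\lambda)=\sum_t(c+t-N-1-\lambda)d_{2t}-\rho(\gamma-3wM\lambda). \tag{13}$$

The number $\rho$ is found by a greedy scan, so the affine function $L$ is computed with $O(T)$ operations.

*Part 4. The demands at location 1.* Put

$$E=(c+T)\sum_td_{2t}+\max_\lambda|L(\lambda)+H\psi(\lambda)|+T,\qquad Y=8TE,\qquad K_1=\tfrac34Y.$$

For $s=N+1+\lambda$ let

$$R_s=\Bigl\lfloor\frac{Y+L(\lambda)+H\psi(\lambda)}{s-1}\Bigr\rfloor,$$

and let $R_s=0$ for $s>2N$. For $N<s\le2N$ we have $|(s-1)R_s-Y|\le E$. Also $(Y-E)/(s-1)\ge(Y+E)/s$, so $R_s\ge R_{s+1}$.

Set $d_{11}=K_1$, set $d_{1s}=R_s-R_{s+1}$ for $N<s\le2N$, and let the other demands at location 1 be zero. Thus, for $s>N$, $R_s$ is the demand remaining at location 1 from period $s$ on.

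Transshipping $d_{11}$ would cost more than $K_1$, so every optimal plan has $1\in S_1$. Neither location has demand in periods $2,\dots,N$, so elements of $S_1$ in that range can be replaced by $N+1$. We may thus write $S_1=\{1=s_0<s_1<\dots<s_r\}$, with $s_i>N$ for $i\ge1$. The cost of location 1 is

$$K_1+\sum_t(t-1)d_{1t}-\sum_{i=1}^r\bigl[(s_i-s_{i-1})R_{s_i}-K_1\bigr]. \tag{14}$$

The bracketed terms behave as follows.

- If $s_i>2N$, the term is $-3Y/4$.
- If $i=1$ and $s_1\le2N$, it is within $E$ of $Y/4$.
- If $i\ge2$ and $s_i\le2N$, then $s_i-s_{i-1}\le(s_i-1)/2$, so it is at most $E-Y/4$.

Hence the last sum in (14) is at least $Y/4-E\ge7E$ when $r=1$ and $s_1\le2N$. In all other cases it is at most $2E$. For every $S_1$ containing 1, the least cost of location 2 lies in $[0,E]$. We may therefore restrict attention to $S_1=\{1,N+1+\lambda\}$.

Let $Z=2K_1+\sum_t(t-1)d_{1t}-Y$. Adding (13) and (14), the least total cost for a given $\lambda$ is

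$$Z-H\bigl(\psi(\lambda)+\Phi(\lambda)\bigr)+\delta(\lambda),$$

where $0\le\delta(\lambda)<T$ is the remainder of the division defining $R_{N+1+\lambda}$.

*Part 5. Positive demands.* Multiply all demands and setup costs by $\kappa=2T(c+T)$, which multiplies the optimal cost by $\kappa$. Then add one unit to every demand. This cannot lower the optimal cost, and by (9) it raises it by at most $\kappa$. The final optimal cost, divided by $\kappa$, lies in

$$[\,Z-H\cdot\mathrm{OPT},\;Z-H\cdot\mathrm{OPT}+T+1\,].$$

Since OPT is an integer and $H>T+1$, this determines OPT. All data are integers of magnitude $(TV)^{O(1)}$. The most expensive step is the evaluation of the right sides of (11), which takes $O(Tw)$ operations. ∎

**PROOF OF THEOREM 3:** Fix $k$ and let $m=\lceil8k/\varepsilon\rceil$. Add fewer than $2m$ unused variables so that $2m$ divides $\eta$. Take $B=2^{\eta/(2m)}$, so that $N=2^{\eta/2}$ and $n=O(N^{k/m})$. There are $O(\eta^k)$ clauses, and we may assume that $\theta$ does not exceed their number. So the hypotheses of Lemma 2 hold for large $\eta$.

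Lemmas 1–4 produce an instance with

$$T=\Theta(Nn^2)=O(N^{1+\varepsilon/4})$$

periods, whose optimal cost answers the Max-$k$-SAT question. Since $m$ is constant, $V=N^{O(1)}$, and all data have $O(\log T)$ bits.

Up to factors polynomial in $\log N$, the construction takes $O(Nn^3)=O(N^{11/8})$ time, and the assumed algorithm takes $O(N^{(1+\varepsilon/4)(2-\varepsilon)})$ time. Both exponents are strictly less than $2-\varepsilon/2$. The total time is therefore $O(N^{2-\varepsilon/2})=O(2^{(1-\varepsilon/4)\eta})$. ∎

## 7. EXTENSIONS TO THE MODEL

### 7.1. Time-Varying Costs

Let every cost parameter carry a period index. We keep nonnegativity and require (1) in each period. In place of $h_1\le h_2$, assume that postponing a transshipment from location 2 to location 1 never pays:

$$A_{21,t-1}\le A_{21,t},\qquad \hat c_{21,t-1}+h_{1,t-1}\le h_{2,t-1}+\hat c_{21,t}\qquad(2\le t\le T). \tag{15}$$

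**THEOREM 4:** With such costs the problem can be solved in $O(T^2\log\log T)$ time, counting standard word operations on indices at unit cost. Condition (15) is not needed if transshipments from location 2 to location 1 are prohibited. In that case replenishments of location 2 may be prohibited as well.

**PROOF:** The exchange in Property 1(ii) is valid under (15), and is unnecessary if that direction is prohibited. Theorem 1 then holds with each cost taken from the period in which it is incurred, and with prohibited alternatives deleted.

Write $\bar h_i(t)=\sum_{r<t}h_{ir}$, $\pi_1(s)=c_{1s}$, and $\pi_2(s)=c_{2s}+\hat c_{21,s}$. Identity (7) holds with $\bar h_i(u)$ in place of $h_iu$, and $\sum_{t<v}\bar h_i(t)d_{it}$ in place of $h_i\bar D_i(v)$. Up to an additive constant within each family, the slopes in the proof of Theorem 2 now come from one of four sequences:

$$c_{2u}-\bar h_2(u),\qquad \hat c_{12,u}+\bar h_1(u)-\bar h_2(u),\qquad \pi_a(r)-\bar h_1(r)\quad(a=1,2).$$

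Sort these sequences once. Store each envelope as a doubly linked list, together with a van Emde Boas tree keyed by slope rank. For keys in $\{1,\dots,T\}$, such a tree uses $O(T)$ space and supports insertion, deletion, and neighbor search in $O(\log\log T)$ time [12].

To insert a line, find its neighbors by slope and test whether it is redundant. If it is not, add it and remove the adjacent lines that it makes redundant. Of two parallel lines only the lower is kept. Query arguments are still nondecreasing, so queries are handled as in Property 2. Each of the $O(T^2)$ operations takes $O(\log\log T)$ amortized time. ∎

The last case of Theorem 4 is uncapacitated two-echelon lot sizing with demand at both echelons and arbitrary nonnegative fixed and unit costs.

### 7.2. Zero Demands

In Theorem 1, positive demands served only to ensure that both locations have a receipt in period 1. To allow zeros, add a period 0 without demand, in which both locations are deemed to be replenished at no fixed cost and at a unit price $\Omega$. Choose $\Omega$ larger than every $\pi_a$, and so large that buying the smallest positive demand at this price costs more than some feasible plan.

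The path built from an optimal plan now starts at $[0]$, and it charges only zero demands to period 0. A path that charges a positive demand to period 0 is not shortest. So Theorem 1 remains valid. With constant costs, the new line in (2) is inserted first and has the largest slope, so Property 2 still applies. Theorems 2 and 4 therefore hold for nonnegative demands.

## 8. DISCUSSION AND CONCLUSIONS

For two locations with constant cost parameters, the running time of the dynamic transshipment problem falls from $O(T^4)$ to $O(T^2)$, and under SETH the exponent 2 cannot be reduced. Fixed transshipment costs and joint replenishment savings do not affect this exponent. The hardness already arises in the basic model, where the date of one order at the location with cheaper storage changes the best timing of many later orders at the other.

The lower bound is conditional and concerns exact optimization. Its instances have a holding cost ratio that grows polynomially with $T$. It leaves room for logarithmic savings, for faster approximation schemes, and for faster exact algorithms when the holding costs are equal. The last case, and the correct exponent for a fixed number of locations above two, are natural next questions.
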